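# Strong Duality for LP with Extra Constant Modulus Constraints: A Safeguard for QCQP Subproblems and a Square-Root Threshold for Gaussian Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—The inner majorization-minimization (iMM) method reduces quadratically constrained quadratic programming (QCQP) with constant modulus constraints to linear programming (LP) subproblems with $N$ unit-modulus variables and $K$ inequalities. He proved strong duality for these subproblems under two assumptions on all iterates. We improve that theorem in two ways. First, a diagonal safeguard in the majorizers removes both assumptions. For any QCQP with a feasible starting point, every safeguarded subproblem has zero duality gap, exact dual coordinate minimization converges to its unique solution, and all cluster points of the method are Fritz John points. Second, we find the strong duality threshold of the unmodified LP when its coefficients are i.i.d. Gaussian and $K\le N$. For every deterministic right-hand side, the LP is feasible with a positive gap with probability $O(K^2/N)$. If the right-hand sides are at least $-O(\sqrt N)$, strong duality fails with probability tending to one once $K/\sqrt N\to\infty$. Between these regimes, under a feasibility margin, the number of relaxed entries inside the unit circle has a Poisson limit. For zero right-hand sides and $K/\sqrt N\to\gamma$, the probability of strong duality tends to $\exp(-\gamma^2/(4\pi))$. In the same model, the earlier assumptions, imposed for all nonnegative multipliers, hold with probability at most $(3/4)^N$ whenever $K\ge2$.**

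***Index Terms*—QCQP, LP, constant modulus, strong duality, majorization-minimization, Poisson limit, Kac–Rice formula.**

## I. INTRODUCTION

A QCQP acquires constant modulus constraints whenever the hardware can adjust phases but not amplitudes. Examples are hybrid beamforming [2], constant-envelope precoding [3], and intelligent reflecting surfaces [4]. For designs with several quality of service (QoS) constraints, He [1] introduced the iMM method, in which each step is an LP with extra constant modulus constraints. Theorem 1 of [1] states that this nonconvex LP has no duality gap and is solved by a dual coordinate scheme, the $K$-bisection method. It needs two assumptions at every iterate. The first forbids zero entries in the constraint vectors. The second forbids zero entries in the coefficient vector of the Lagrangian, and adds a non-parallelism condition.

In the study of exact relaxations, the case of one inequality was treated in [4]. For QCQPs on trees, Bose *et al.* [5] and Sojoudi and Lavaei [6] proved exactness under half-plane conditions on the coefficients of each edge. A homogenized constant modulus LP is a QCQP on a star, so the sufficiency half of our Proposition 1 is essentially theirs. Such conditions restrict the data, and Gaussian data with $K\ge2$ satisfy them with exponentially small probability.

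In algorithm design, iMM combines inner approximation [7] with majorization [8]. The moving balls method [9], [10] is its counterpart with convex subproblems, and our descent estimate follows the pattern of those papers. Diagonal loading is familiar from unimodular quadratic programming [11]. We use it entry by entry to enforce the half-plane condition.

For random instances, Burer and Ye [12] and Wang and Kılınç-Karzan [13] proved exactness results for QCQPs with random quadratic forms. Their models do not contain the $N$ fixed modulus constraints considered here. Closest in spirit is the work of Amelunxen and Bürgisser [14], who obtained the rank distribution of the solution of a random semidefinite program by integral geometry. We know of no earlier result that locates the strong duality threshold of the constant modulus LP.

The contributions of this paper are as follows.

- With a safeguard costing $O(NK)$ operations per iteration, the conclusions of [1, Theorem 1] hold for every QCQP with a feasible starting point (Theorem 1).
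- For the unmodified LP with i.i.d. Gaussian coefficients and $K\le N$, we derive an exact formula for the law of the number of relaxed entries inside the unit circle (Proposition 2).
- In that model, for right-hand sides that are at least $-O(\sqrt N)$ and leave a feasibility margin, strong duality holds with probability tending to one if and only if $K=o(\sqrt N)$. We also find the limiting probability throughout the critical window (Theorem 2 and Corollary 1). This is the main technical result.

*Notation:* We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and write $\langle\mathbf a,\mathbf x\rangle=\mathrm{Re}(\mathbf a^H\mathbf x)$. The norm $\|\cdot\|$ is Euclidean, and $\|\mathbf w\|_1=\sum_n|\mathbf w(n)|$. The sets $\mathbb T$ and $\mathbb D$ consist of the vectors in $\mathbb C^N$ whose entries have modulus equal to one and at most one, respectively. The positive part of $\mathbf b$ is $\mathbf b^+$. The standard normal distribution function is $\Phi$, and $\kappa=\sqrt{\pi/2}$. A $\chi_d$ variable is the norm of a standard Gaussian vector in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change from line to line.

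## II. QCQP WITH EXTRA CONSTANT MODULUS CONSTRAINTS

Consider

$$\min_{\mathbf x\in\mathbb T} f_0(\mathbf x)\quad\text{s.t.}\quad f_k(\mathbf x)\le0,\quad k=1,\dots,K,\tag{1}$$

where $f_k(\mathbf x)=\mathbf x^H\mathbf Q_k\mathbf x+2\langle\mathbf p_k,\mathbf x\rangle+c_k$ and $\mathbf Q_k$ is Hermitian. The iMM subproblems have the form

$$\max_{\mathbf x\in\mathbb T}\ \langle\mathbf a_0,\mathbf x\rangle\quad\text{s.t.}\quad\langle\mathbf a_k,\mathbf x\rangle\ge b_k,\quad k=1,\dots,K.\tag{2}$$

With $\mathbf w(\boldsymbol\nu)=\mathbf a_0+\sum_{k=1}^K\nu_k\mathbf a_k$, the Lagrange dual of (2) is

$$\inf_{\boldsymbol\nu\ge0}\ \phi(\boldsymbol\nu),\qquad \phi(\boldsymbol\nu)=\|\mathbf w(\boldsymbol\nu)\|_1-\mathbf b^T\boldsymbol\nu.\tag{3}$$

The *relaxation* of (2) replaces $\mathbb T$ by $\mathbb D$. It has the same dual, and by the minimax theorem its value equals that of (3). Hence a feasible problem (2) has zero gap if and only if its relaxation has an optimal solution in $\mathbb T$.

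A gap can occur. Take $N=1$, $\mathbf a_0=-1$, $\mathbf a_{1,2}=1\pm\sqrt{-1}$ and $\mathbf b=0$. Then (2) is strictly feasible with value $-1/\sqrt2$, while (3) has value $0$. The relevant condition on the coefficients is the following:

**(H)** For each $n$, the numbers $\mathbf a_0(n),\dots,\mathbf a_K(n)$ lie in a closed half-plane whose boundary contains the origin.

**Proposition 1.** *Under (H), strong duality holds for every $\mathbf b$ that makes (2) feasible. Conversely, for Lebesgue-almost every $(\mathbf a_0,\dots,\mathbf a_K)$ violating (H), some $\mathbf b$ makes (2) feasible with a positive gap.*

*Proof.* Under (H), take an optimal solution of the relaxation and move each entry along the inner normal of its half-plane until it reaches the unit circle. No form $\langle\mathbf a_k,\mathbf x\rangle$ decreases, so the new point is optimal.

For almost all data, any two numbers $\mathbf a_k(n),\mathbf a_l(n)$ with $k\neq l$ are linearly independent over $\mathbb R$, and no vector $\mathbf a_0+\nu_k\mathbf a_k+\nu_l\mathbf a_l$ with $k,l\geq 1$ has two zero entries. Suppose (H) fails at $n$. Then the numbers $\mathbf a_k(n)$ positively span the plane. By Carathéodory's theorem, some $\mathbf w=\mathbf a_0+\nu_k\mathbf a_k+\nu_l\mathbf a_l$ with $\nu_k,\nu_l>0$ has $\mathbf w(n)=0$.

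Set $\hat{\mathbf x}(n)=0$, and $\hat{\mathbf x}(n')=\mathbf w(n')/|\mathbf w(n')|$ for $n'\ne n$. Choose $b_k,b_l$ to make these two constraints tight at $\hat{\mathbf x}$, and choose the other right-hand sides so low that their constraints are void. Every feasible point of the relaxation satisfies

$$\langle\mathbf a_0,\mathbf x\rangle\le\|\mathbf w\|_1-\nu_kb_k-\nu_lb_l=\langle\mathbf a_0,\hat{\mathbf x}\rangle .$$

Equality forces $\mathbf x=\hat{\mathbf x}$ off $n$ and makes both constraints tight, which gives $\mathbf x(n)=0$. So the relaxation has no optimum in $\mathbb T$. Finally, replacing $\hat{\mathbf x}(n)$ by a unit number at an acute angle to both $\mathbf a_k(n)$ and $\mathbf a_l(n)$ gives a feasible point of (2). $\square$

If (H) fails, then $\mathbf w(\boldsymbol\nu)$ has a zero entry for some $\boldsymbol\nu\ge0$. Thus Assumption 2 of [1], imposed for all nonnegative multipliers, implies (H).

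We now enforce (H) through the majorizers. Fix $\sigma>0$ and $t_k\mathbf I\succeq\mathbf Q_k$. At a feasible point $\mathbf x_i$, the coefficients used in [1] are $\tilde{\mathbf a}_k=(t_k\mathbf I-\mathbf Q_k)\mathbf x_i-\mathbf p_k$. For $k=0,\dots,K$, replace them by

$$\mathbf a_k(n)=\tilde{\mathbf a}_k(n)+d_{kn}\mathbf x_i(n),\qquad d_{kn}=\big[\sigma-\mathrm{Re}(\mathbf x_i(n)^*\tilde{\mathbf a}_k(n))\big]^+ .\tag{4}$$

Then $\mathrm{Re}(\mathbf x_i(n)^*\mathbf a_k(n))\ge\sigma$, and entries that already had this property are unchanged. Also $|\mathbf a_k(n)|\le\Lambda$, where

$$\Lambda=\sigma+\max_{k,n}\Big(\sum_{n'}|(t_k\mathbf I-\mathbf Q_k)(n,n')|+|\mathbf p_k(n)|\Big).$$

Define $\bar f_k(\mathbf x)=f_k(\mathbf x_i)-2\langle\mathbf a_k,\mathbf x-\mathbf x_i\rangle$. For $\mathbf x\in\mathbb T$ and $\boldsymbol\Delta=\mathbf x-\mathbf x_i$, we have $2\mathrm{Re}(\mathbf x_i(n)^*\boldsymbol\Delta(n))=-|\boldsymbol\Delta(n)|^2$. Expanding $f_k$ about $\mathbf x_i$ therefore gives

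$$\bar f_k(\mathbf x)-f_k(\mathbf x)=\boldsymbol\Delta^H(t_k\mathbf I-\mathbf Q_k)\boldsymbol\Delta+\sum_nd_{kn}|\boldsymbol\Delta(n)|^2\ge0.\tag{5}$$

The *safeguarded iMM method* takes $\mathbf x_{i+1}$ to minimize $\bar f_0$ over $\mathbb T$ subject to $\bar f_k\le0$ for $k\ge1$. This is (2) with $b_k=\langle\mathbf a_k,\mathbf x_i\rangle+f_k(\mathbf x_i)/2$.

Let $\mathbf x(\boldsymbol\nu)$ have entries $\mathbf w(\boldsymbol\nu)(n)/|\mathbf w(\boldsymbol\nu)(n)|$. The exact $K$-bisection method starts at any $\boldsymbol\nu\ge0$ and minimizes $\phi$ over $\nu_1,\dots,\nu_K$ cyclically. If a coordinate problem has no minimizer, it stops and returns $\lim_{\nu_k\to\infty}\mathbf x(\boldsymbol\nu)$.

To measure stationarity, let $\nabla_\theta$ be the gradient with respect to the phases of $\mathbf x$, and set

$$r(\mathbf x)=\min_{\boldsymbol\mu\ge0,\ \sum_{k=0}^K\mu_k=1}\ \frac1{4\Lambda}\Big\|\sum_{k=0}^K\mu_k\nabla_\theta f_k(\mathbf x)\Big\|^2+\sum_{k=1}^K\mu_k|f_k(\mathbf x)|.$$

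This function is continuous, and its feasible zeros are the Fritz John points of (1).

**Theorem 1.** *Let $\mathbf x_0$ be feasible for (1), and let $f^\star$ be the optimal value of (1). The safeguarded iMM method has the following properties.*

1. *Every subproblem has zero duality gap and a unique optimal solution $\mathbf x_{i+1}$.*
2. *The exact $K$-bisection method either returns $\mathbf x_{i+1}$, or its points $\mathbf x(\boldsymbol\nu)$ at the ends of cycles converge to $\mathbf x_{i+1}$.*
3. *All iterates are feasible, and $0\le r(\mathbf x_i)\le f_0(\mathbf x_i)-f_0(\mathbf x_{i+1})$. Hence $\min_{i<I}r(\mathbf x_i)\le(f_0(\mathbf x_0)-f^\star)/I$, and every cluster point is a Fritz John point. A cluster point satisfying the Mangasarian–Fromovitz condition is a KKT point.*

*Proof.* The subproblem is feasible at $\mathbf x_i$ and satisfies (H), so its gap is zero. Let $\mathbf x^\star$ be any optimal solution and $v^\star$ the optimal value. By (4), every entry of $\mathbf w=\mathbf w(\boldsymbol\nu)$ has modulus at least $\sigma(1+\|\boldsymbol\nu\|_1)$. For $\mathbf x\in\mathbb T$,

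$$\|\mathbf w\|_1-\langle\mathbf w,\mathbf x\rangle=\frac12\sum_n|\mathbf w(n)|\,|\mathbf x(n)-\mathbf x(\boldsymbol\nu)(n)|^2.\tag{6}$$

Since $\mathbf x^\star$ is feasible, it follows that

$$\phi(\boldsymbol\nu)-v^\star\ge\frac\sigma2(1+\|\boldsymbol\nu\|_1)\,\|\mathbf x(\boldsymbol\nu)-\mathbf x^\star\|^2.\tag{7}$$

Along a minimizing sequence of (3), $\mathbf x(\boldsymbol\nu)$ thus tends to every optimal solution. This proves uniqueness and part 1.

For part 2, $\phi$ is convex and continuously differentiable on the orthant, with $\partial_k\phi(\boldsymbol\nu)=\langle\mathbf a_k,\mathbf x(\boldsymbol\nu)\rangle-b_k$. If a coordinate problem has no minimizer, $\phi$ decreases along that ray, and (7) shows that the returned limit is $\mathbf x^\star$. Otherwise each step $\boldsymbol\nu\to\boldsymbol\nu'$ in coordinate $k$ satisfies, by (6),

$$\phi(\boldsymbol\nu)\ge\phi(\boldsymbol\nu')+(\nu_k-\nu_k')\partial_k\phi(\boldsymbol\nu')+\frac\sigma2\|\mathbf x(\boldsymbol\nu)-\mathbf x(\boldsymbol\nu')\|^2 .$$

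The middle term is nonnegative by optimality of the step. So the successive changes of $\mathbf x(\boldsymbol\nu)$, and hence of $\nabla\phi$, tend to zero.

If the multipliers at the ends of cycles tend to infinity in norm, (7) gives convergence. If not, a subsequence has a limit $\bar{\boldsymbol\nu}$. The conditions $\partial_k\phi\ge0$ and $\nu_k\partial_k\phi=0$ hold just after the $k$-th update, so they all hold at $\bar{\boldsymbol\nu}$. Thus $\bar{\boldsymbol\nu}$ is optimal, $\phi$ decreases to $v^\star$, and (7) again gives convergence.

For part 3, feasibility follows from (5). Apply the Fritz John conditions to the convex relaxation. They give $\boldsymbol\mu$ in the simplex such that $\mathbf x_{i+1}$ maximizes $\langle\mathbf w,\mathbf x\rangle$ over $\mathbb D$, where now $\mathbf w=\sum_{k=0}^K\mu_k\mathbf a_k$, and $\mu_k\bar f_k(\mathbf x_{i+1})=0$ for $k\ge1$. Here $\sigma\le|\mathbf w(n)|\le\Lambda$. With $\boldsymbol\Delta=\mathbf x_{i+1}-\mathbf x_i$, the identity used in (6) yields

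$$\sum_n|\mathbf w(n)||\boldsymbol\Delta(n)|^2+\sum_{k=1}^K\mu_k|f_k(\mathbf x_i)|=\mu_0\big(f_0(\mathbf x_i)-\bar f_0(\mathbf x_{i+1})\big)\le f_0(\mathbf x_i)-f_0(\mathbf x_{i+1}).$$

The $n$-th entry of $\sum_k\mu_k\nabla_\theta f_k(\mathbf x_i)$ is $-2\mathrm{Im}(\mathbf x_i(n)^*\mathbf w(n))$, whose modulus is at most $2|\mathbf w(n)||\boldsymbol\Delta(n)|$. This proves the bound on $r(\mathbf x_i)$. Summing it shows that $r(\mathbf x_i)\to0$. The Mangasarian–Fromovitz condition excludes $\mu_0=0$ at a cluster point. $\square$

The last condition cannot be dropped if the multipliers are to be finite. For $N=1$, $f_0=\mathrm{Im}\,x$ and $f_1=1-\mathrm{Re}\,x$, the only feasible point is not a KKT point.

## III. LP WITH GAUSSIAN COEFFICIENTS: THE STRONG DUALITY THRESHOLD

The safeguard changes the subproblem. We now study (2) as given, where strong duality delivers a global optimum. This is the case $\mathbf Q_k=\mathbf 0$, $t_k=0$ of [1, Theorem 1].

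**Assumption 1.** *The real and imaginary parts of the entries of $\mathbf a_0,\dots,\mathbf a_K$ are independent standard normal variables, $\mathbf b$ is deterministic, and $1\le K\le N$.*

Assumption 1 is in force throughout this section and the appendices. A different variance for each vector can be absorbed into $\mathbf b$. By Wendel's formula [16], $K+1$ such planar points lie in a half-plane with probability $(K+1)2^{-K}$. Hence

$$\mathbb P\{\text{(H) holds}\}=\big((K+1)2^{-K}\big)^N,$$

which is at most $(3/4)^N$ for $K\ge2$. Strong duality turns out to be far more likely than this.

Let $\mathcal F$ be the event that the relaxation is feasible. Let $\mathcal E$ be the event that (2) is feasible and has zero gap. A *KKT pair* consists of a feasible $\mathbf x$ of the relaxation and $\boldsymbol\nu\ge0$ such that $\nu_k(\langle\mathbf a_k,\mathbf x\rangle-b_k)=0$ for all $k$ and $\langle\mathbf w,\mathbf x\rangle=\|\mathbf w\|_1$, where $\mathbf w=\mathbf w(\boldsymbol\nu)$. Put

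$$S=\{k:\nu_k>0\},\quad Z=\{n:\mathbf w(n)=0\},\quad M=|S|,\quad J=|Z|,$$

$$\rho=(1+\|\boldsymbol\nu\|^2)^{1/2},\qquad \ell=\|\mathbf w\|_1/\rho .$$

**Lemma 1.** *Almost surely on $\mathcal F$, there is exactly one KKT pair, and its $\mathbf x$ is the unique optimum of the relaxation. Moreover $2J\le M$, $|\mathbf x(n)|<1$ for $n\in Z$, and $\langle\mathbf a_k,\mathbf x\rangle>b_k$ for $k\notin S$.*

*Proof.* See Appendix A. $\square$

Thus $J$ counts the entries inside the unit circle, and $\mathcal E=\mathcal F\cap\{J=0\}$ up to a null set. We compute the joint law of $J$ and $W=(S,\boldsymbol\nu_S,\ell)$. For $|S|=m$, define

$$\boldsymbol\eta=\mathbf b_S-\ell\boldsymbol\nu_S/\rho,\qquad \Xi=\|\boldsymbol\eta\|^2+(\boldsymbol\nu_S^T\boldsymbol\eta)^2 .$$

For $m\geq1$, $0\le u\le j\le m/2$ and $s^2=N-j+u$, define

$$H_j(u)=\frac{e^{-\Xi/(2s^2)}}{(2\pi s^2)^{m/2}}\prod_{k\notin S}\Phi\Big(-\frac{b_k}s\Big)\cdot\Big(1-\frac u{s^2}+\frac{u\,\Xi}{ms^4}\Big).\tag{8}$$

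Let $U_j$ be a sum of $j$ independent uniform variables on $[0,1]$. Let $p_{m,j}$ be the density of a sum of independent variables, of which $m-2j$ are $\chi_1$ and $N-m+j$ are $\chi_2$.

**Proposition 2.** *Fix $S$ with $|S|=m\ge1$ and $0\le j\le m/2$. On the event that $\mathcal F$ occurs with this active set and $J=j$, the pair $(\boldsymbol\nu_S,\ell)$ has the sub-probability density*

$$q_j(W)=\frac{m!\,N!\,\kappa^m}{\rho^{m+1}}\cdot\frac{p_{m,j}(\ell)\ \mathbb E H_j(U_j)}{\pi^j\,j!\,(m-2j)!\,(N-m+j)!}.\tag{9}$$

*Proof.* See Appendix B. $\square$

The conditional law of $J$ given $W$ is proportional to $q_j(W)$. For most $W$, its dependence on $j$ is governed by the factorials and $\pi^j$. To make this precise, put

$$\epsilon=\sqrt{(K+1)/N}+N^{-1/4},$$

and take $N\ge N_0$, where the absolute constant $N_0$ is large enough that $\epsilon\le1.1<\kappa$. Call $W$ *typical* if

$$|\ell-\kappa N|\le\epsilon N,\qquad \Xi+\sum_{k\notin S}(b_k^+)^2\le4\kappa\epsilon N^2.\tag{10}$$

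**Lemma 2.** *With probability at least $1-2e^{-\sqrt N/2}$,*

$$\Big|\,\Big\|\sum_{k=0}^Kz_k\mathbf a_k\Big\|_1-\kappa N\Big|\le\epsilon N\quad\text{for all unit }\mathbf z\in\mathbb R^{K+1}.\tag{11}$$

*If (11) and $\mathcal F$ hold, then $W$ is typical.*

*Proof.* The norm in (11) equals $\max_{\mathbf x\in\mathbb T}\sum_kz_k\langle\mathbf a_k,\mathbf x\rangle$. The set $\mathbb T$ has radius $\sqrt N$ and Gaussian width $\kappa N$. By the Chevet–Gordon inequalities [17], the expected maximum and minimum over unit $\mathbf z$ lie in $[\kappa N-\sqrt{N(K+1)},\ \kappa N+\sqrt{N(K+1)}]$. Both are $\sqrt N$-Lipschitz functions of the data, so Gaussian concentration gives (11).

Take $\mathbf z=(1,\boldsymbol\nu)/\rho$ and $\mathbf y=(\langle\mathbf a_k,\mathbf x\rangle)_{k=0}^K$. Then $\ell=\mathbf z^T\mathbf y$, and (11) gives $|\ell-\kappa N|\le\epsilon N$ and $\|\mathbf y\|\le(\kappa+\epsilon)N$. Therefore

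$$\|\mathbf y-\ell\mathbf z\|^2=\|\mathbf y\|^2-\ell^2\le4\kappa\epsilon N^2 .$$

The entries of $\mathbf y-\ell\mathbf z$ on $S$ form $\boldsymbol\eta$. Its zeroth entry is $-\boldsymbol\nu_S^T\boldsymbol\eta$, by orthogonality to $\mathbf z$. Its other entries are $y_k\ge b_k$. This proves (10). $\square$

**Proposition 3.** *Let $W$ be typical with $|S|=m$, and write $P_j=\mathbb P\{J=j\mid W\}$. For $1\le j+1\le m/2$,*

$$e^{-C\epsilon}\lambda_{m,j}\le\frac{(j+1)P_{j+1}}{P_j}\le e^{C\epsilon}\lambda_{m,j},\qquad\lambda_{m,j}=\frac{(m-2j)(m-2j-1)}{\pi(N-m+j+1)}.\tag{12}$$

*Proof.* See Appendix C. $\square$

For small $j$ and $1\ll m\ll N$, (12) is nearly the recursion of a Poisson law with mean $m^2/(\pi N)$. This leads to the main result.

**Theorem 2.** *Under Assumption 1, the following hold for $N\ge N_0$.*

1. *For every $\mathbf b$, $\ \mathbb P(\mathcal F\setminus\mathcal E)\le CK^2/N$.*
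2. *If $b_k\ge-B\sqrt N$ for all $k$, where $B\ge0$, then*
$$\mathbb P(\mathcal E)\le3\exp(-c_BK^2/N)+2\exp(-\sqrt N/2),$$
*where $c_B>0$ depends only on $B$.*

*In the next two parts, let $N\to\infty$ with $\|\mathbf b^+\|\le(1-\delta)\kappa N$ for a fixed $\delta>0$.*

3. *If $K=O(\sqrt N)$ and $N^{-1/2}\sum_{k=1}^K\Phi(b_k/\sqrt N)\to\beta$, then $\mathbb P(\mathcal F)\to1$ and $J$ converges in distribution to a Poisson variable with mean $\beta^2/\pi$. In particular,*
$$\mathbb P(\mathcal E)\to\exp(-\beta^2/\pi).$$
4. *If $K=o(N/\log N)$, then (2) is feasible with probability tending to one.*

*Proof.* For part 1 we may assume $K\le N/2$, since the bound is otherwise trivial. For typical $W$, (12) gives

$$\mathbb P\{J\ge1\mid W\}\le\sum_j(j+1)P_{j+1}\le e^{C\epsilon}\lambda_{m,0}\le CK^2/N,$$

where $J=0$ if $m\le1$. The exceptional probability in Lemma 2 is at most $C/N$. This proves part 1.

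The next two parts need the size of $S$. For $T\subseteq\{1,\dots,K\}$, delete the constraints in $T$ from the relaxation. Let $\mathcal F_T$ be the event that the reduced problem is feasible, and let $\mathbf x_T$ be its solution. By uniqueness of KKT pairs, $\mathcal F\cap\{S\cap T=\emptyset\}$ occurs exactly when $\mathcal F_T$ occurs and $\mathbf x_T$ satisfies the deleted constraints. The deleted vectors are independent of $\mathbf x_T$, so

$$\mathbb P\{\mathcal F,\ S\cap T=\emptyset\}=\mathbb E\Big[\mathbf 1_{\mathcal F_T}\prod_{k\in T}\Phi\Big(-\frac{b_k}{\|\mathbf x_T\|}\Big)\Big].\tag{13}$$

Lemma 1 gives $N-K/2\le\|\mathbf x_T\|^2\le N$.

For part 2, each factor in (13) is at most $\Phi(\sqrt2B)<1$. A union bound over the sets $T$ of size $K-\lfloor\alpha K\rfloor$ yields

$$\mathbb P\{\mathcal F,\ M\le\alpha K\}\le(e/\alpha)^{\alpha K}\,\Phi(\sqrt2B)^{(1-\alpha)K}\le e^{-c_BK}\tag{14}$$

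for a sufficiently small $\alpha=\alpha(B)>0$.

Now let $W$ be typical and $m\ge4$. For $j<m/4$, (12) gives $(j+1)P_{j+1}\ge aP_j$ with $a=cm^2/N$. We may take $c\le1/100$, so that $a\le m/8$. By Markov's inequality, a Poisson variable with mean $a$ is at most $m/4$ with probability at least $1/2$. Hence

$$1\ge P_0\sum_{j\le m/4}a^j/j!\ge P_0e^a/2 .$$

So $P_0\le2e^{-cm^2/N}$, a bound that is trivial for $m<4$. Combining it with (14), Lemma 2 and $K\ge K^2/N$ proves part 2.

For part 3, suppose the relaxation is infeasible. Separation gives a unit vector $\boldsymbol\nu\ge0$ with $\|\sum_k\nu_k\mathbf a_k\|_1<\mathbf b^T\boldsymbol\nu\le\|\mathbf b^+\|$. This contradicts (11) once $\epsilon<\delta\kappa$. Thus $\mathbb P(\mathcal F^c)=O(1/N)$.

Since $z\Phi'(z)$ is bounded, replacing $\|\mathbf x_T\|$ by $\sqrt N$ changes each factor in (13) by $O(K/N)$. Apply (13) with $|T|=1$ and $|T|=2$. The indicators of $\mathcal F\cap\{k\notin S\}$ have means $\Phi(-b_k/\sqrt N)+O(K/N)$ and pairwise covariances $O(K/N)$. Their sum therefore has variance $O(K+K^3/N)=O(\sqrt N)$, and Chebyshev's inequality gives $M/\sqrt N\to\beta$ in probability.

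Consider any sequence of typical $W$ with $m/\sqrt N\to\beta$. If $\beta=0$, the estimate in part 1 gives $P_0\to1$. If $\beta>0$, the ratios in (12) are bounded uniformly in $j$, and each tends to $\beta^2/\pi$. Thus $P_j/P_0\to(\beta^2/\pi)^j/j!$, with the summable majorant $A^j/j!$ for some constant $A$. Dominated convergence gives the Poisson limit for the conditional law. Averaging over $W$ proves part 3.

For part 4, raise every $b_k$ by $\tau=\delta\kappa N/(2\sqrt K)$. The new positive part has norm at most $(1-\delta/2)\kappa N$. As above, the new relaxation is feasible with probability tending to one. Its solution has at most $K/2$ entries inside the circle, and each is the midpoint of a chord.

Replace each such entry by an independently and uniformly chosen endpoint of its chord. By Hoeffding's inequality and a union bound, some choice changes all $K$ constraint values by at most

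$$C\sqrt{K\log(2K)}\,\max_{k,n}|\mathbf a_k(n)| .$$

With probability tending to one this is $O(\sqrt K\log N)=o(\tau)$. The rounded point is then feasible for (2). $\square$

The margin in parts 3 and 4 is essentially necessary. If $K=o(N)$ and $\|\mathbf b^+\|\ge(1+\delta)\kappa N$, then (11) in the direction of $\mathbf b^+$ shows that the relaxation is infeasible with probability tending to one.

**Corollary 1.** *Under Assumption 1, let $N\to\infty$ with $\min_kb_k\ge-B\sqrt N$ and $\|\mathbf b^+\|\le(1-\delta)\kappa N$, for fixed $B\ge0$ and $\delta>0$. Then*

$$\mathbb P(\mathcal E)\to1\iff K/\sqrt N\to0,\qquad\quad\mathbb P(\mathcal E)\to0\iff K/\sqrt N\to\infty .$$

*If $\sqrt N\ll K\ll N/\log N$, then (2) is feasible with a positive gap with probability tending to one. If $\mathbf b=0$ and $K/\sqrt N\to\gamma<\infty$, then $\mathbb P(\mathcal E)\to\exp(-\gamma^2/(4\pi))$.*

*Proof.* We have $\Phi(-B)K\le\sum_k\Phi(b_k/\sqrt N)\le K$, and the sum equals $K/2$ when $\mathbf b=0$. Apply parts 2 to 4 of Theorem 2 along subsequences. $\square$

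## IV. APPLICATIONS TO QOS CONSTRAINED BEAMFORMING

### A. Hybrid Beamforming

With the other variables fixed, the analog transmitter problems of [1] have the form (1). The constraint matrices are positive semidefinite for mean squared error constraints and indefinite for signal-to-interference-plus-noise ratio constraints. Theorem 1 covers both for every channel realization, provided the current transmitter is feasible. With (4), each analog update has zero duality gap, preserves all QoS constraints, and does not increase the transmit power.

### B. Constant-Envelope Precoding

Suppose $N$ unit-modulus antennas send binary symbols $s_k\in\{\pm1\}$ over i.i.d. Rayleigh channels $\mathbf h_k$ that are independent of the symbols. Maximize the decision margin $s_0\mathrm{Re}(\mathbf h_0^H\mathbf x)$ of one user, subject to prescribed nonnegative margins for $K\le N$ others. After scaling, $\mathbf a_k=s_k\mathbf h_k$ satisfies Assumption 1. Under the feasibility margin of Corollary 1, the convex relaxation gives the globally optimal constant-envelope signal with probability tending to one exactly when $N/K^2\to\infty$.

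## V. CONCLUSIONS

A diagonal safeguard gives the iMM method strong duality and a convergent subproblem solver for every QCQP with a feasible starting point. The guarantee for the QCQP itself is stationarity, not global optimality. For the unmodified LP with i.i.d. Gaussian coefficients and the stated bounds on $\mathbf b$, strong duality is lost when $K$ reaches the order $\sqrt N$, and the transition follows an explicit Poisson law. The threshold for correlated or non-Gaussian coefficients, including those produced by unsafeguarded iMM iterations, is not settled here.

## APPENDIX A
## PROOF OF THE REGULARITY RESULT IN LEMMA 1

We use the following form of the Kac–Rice formula; see [15, Ch. 6]. Let $\boldsymbol\omega$ be a standard Gaussian vector, and let $\Psi(\zeta)=\mathbf L(\zeta)\boldsymbol\omega-\mathbf c(\zeta)$ map an open subset of $\mathbb R^D$ to $\mathbb R^D$. Suppose $\mathbf L,\mathbf c$ are smooth and $\mathbf L$ has full row rank. Then almost surely all zeros of $\Psi$ are regular, and for Borel $h\ge0$,

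$$\mathbb E\sum_{\Psi(\zeta)=0}h(\zeta,\boldsymbol\omega)=\int\mathbb E\big[h\,|\det\Psi'(\zeta)|\ \big|\ \Psi(\zeta)=0\big]\,p_{\Psi(\zeta)}(0)\,d\zeta ,\tag{15}$$

where $p_{\Psi(\zeta)}$ is the density of $\Psi(\zeta)$. Indeed, the solutions are locally parametrized by $\boldsymbol\omega=\mathbf L^\dagger\mathbf c+\mathbf O\mathbf v$, where the columns of $\mathbf O(\zeta)$ form a smooth orthonormal basis of $\ker\mathbf L(\zeta)$. The map $(\zeta,\mathbf v)\mapsto\boldsymbol\omega$ has Jacobian $|\det\Psi'|/\sqrt{\det(\mathbf L\mathbf L^T)}$. Sard's theorem gives regularity, and the area formula gives (15).

*Existence.* The real $2N\times K$ constraint matrix has full column rank almost surely. Suppose $\mathbf x$ is feasible for such a matrix. After the matrix is multiplied by $t>1$, the point $\mathbf x/t$ is feasible and lies in the interior of $\mathbb D$. It can then be perturbed to satisfy all inequalities strictly. So each ray of full-rank matrices contains at most one matrix that is feasible without being strictly feasible. By polar coordinates, Slater's condition holds almost surely on $\mathcal F$. The KKT pairs then form the nonempty product of the primal and dual solution sets.

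*Counting zero entries.* Fix $S,Z$ with $2|Z|>|S|$. The restriction of $\mathbf a_0$ to $Z$ lies in the real span of the restrictions of $\mathbf a_k$, $k\in S$, with probability zero. Hence $2J\le M$ for all KKT pairs, almost surely.

*Uniqueness.* Fix $S,Z$ with $|S|=m$ and $|Z|=j\le m/2$. Let $\mathbf A$ be the real $2N\times m$ matrix with columns $\mathbf a_k$, $k\in S$. Take

$$\zeta=(\boldsymbol\nu_S,\mathbf w_{Z^c},\mathbf x_Z)\in(0,\infty)^m\times(\mathbb C\setminus\{0\})^{N-j}\times\mathbb C^j .$$

Extend it by $\mathbf w_Z=0$ and $\mathbf x(n)=\mathbf w(n)/|\mathbf w(n)|$ for $n\notin Z$. Every KKT pair with these sets $S,Z$ is a zero of

$$\Psi(\zeta)=\big(\mathbf a_0+\mathbf A\boldsymbol\nu_S-\mathbf w,\ \ \mathbf A^T\mathbf x-\mathbf b_S\big).\tag{16}$$

Since $\mathbf x\ne0$, the full row rank condition holds. The zeros are therefore almost surely isolated, and the set of all KKT pairs is countable. Being convex and nonempty, it is a single point.

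*Strictness.* The parameters with $|\mathbf x(n)|=1$ for some $n\in Z$ form a null set, so by (15) they almost surely contain no zero. For $k\notin S$, the vector $\mathbf a_k$ is independent of (16). Hence $\langle\mathbf a_k,\mathbf x\rangle\ne b_k$ at all of its countably many zeros, almost surely. $\square$

## APPENDIX B
## PROOF OF THE DENSITY FORMULA IN PROPOSITION 2

Apply (15) to (16), counting the zeros with $|\mathbf x(n)|<1$ on $Z$ and $\langle\mathbf a_k,\mathbf x\rangle>b_k$ off $S$. By Lemma 1 there is at most one such zero, so the expected count is a probability. Write

$$\boldsymbol\nu=\boldsymbol\nu_S,\qquad u=\|\mathbf x_Z\|^2,\qquad s^2=\|\mathbf x\|^2=N-j+u,\qquad d=m-2j .$$

The constraints off $S$ contribute the independent factor $\prod_{k\notin S}\Phi(-b_k/s)$.

*The density of $\Psi$ at zero.* The vector $\mathbf a_0+\mathbf A\boldsymbol\nu$ has density $(2\pi\rho^2)^{-N}e^{-\|\mathbf w\|^2/(2\rho^2)}$ at $\mathbf w$. Given this value,

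$$\mathbf A=\mathbf w\boldsymbol\nu^T/\rho^2+\mathbf G\mathbf R^{1/2},\qquad\mathbf R=(\mathbf I+\boldsymbol\nu\boldsymbol\nu^T)^{-1},\qquad\det\mathbf R=\rho^{-2},$$

where $\mathbf G$ is a standard Gaussian matrix. Since $\langle\mathbf w,\mathbf x\rangle=\rho\ell$, the equation $\mathbf A^T\mathbf x=\mathbf b_S$ becomes $\mathbf G^T\mathbf x=\boldsymbol\xi$, where $\boldsymbol\xi=\mathbf R^{-1/2}\boldsymbol\eta$ and $\|\boldsymbol\xi\|^2=\Xi$. Therefore

$$p_{\Psi(\zeta)}(0)=(2\pi\rho^2)^{-N}e^{-\|\mathbf w\|^2/(2\rho^2)}\cdot\rho\,(2\pi s^2)^{-m/2}e^{-\Xi/(2s^2)}.\tag{17}$$

Given $\Psi(\zeta)=0$, we may write

$$\mathbf G=\mathbf x\boldsymbol\xi^T/s^2+(\mathbf I-\mathbf x\mathbf x^T/s^2)\mathbf G',\tag{18}$$

with $\mathbf G'$ standard Gaussian.

*The Jacobian.* For $n\notin Z$, let $\boldsymbol\tau_n$ have the single nonzero entry $\sqrt{-1}\,\mathbf x(n)$ in position $n$. These vectors are orthonormal and orthogonal to $\mathbf x$ and $\mathbf w$. The derivative of $\mathbf x$ with respect to $\mathbf w_{Z^c}$ is $\sum_{n\notin Z}\boldsymbol\tau_n\boldsymbol\tau_n^T/|\mathbf w(n)|$.

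Put $\mathbf g_n=\mathbf G^T\boldsymbol\tau_n$ and $\mathbf V=\sum_{n\notin Z}\mathbf g_n\mathbf g_n^T/|\mathbf w(n)|$. Let $\mathbf G_Z$ consist of the $2j$ rows of $\mathbf G$ indexed by $Z$. Eliminating the block $-\mathbf I$ that belongs to $\mathbf w_{Z^c}$, and factoring out $\mathbf R^{1/2}$ twice, gives

$$|\det\Psi'|=\rho^{-2}\left|\det\begin{bmatrix}\mathbf V&\mathbf G_Z^T\\\mathbf G_Z&\mathbf 0\end{bmatrix}\right|=\rho^{-2}\det(\mathbf G_Z\mathbf G_Z^T)\det(\mathbf P^T\mathbf V\mathbf P),$$

where the $d$ columns of $\mathbf P$ form an orthonormal basis of $\ker\mathbf G_Z$.

By (18), the $\mathbf g_n$ are independent standard Gaussian vectors, independent of $\mathbf G_Z$. The Cauchy–Binet formula gives

$$\mathbb E[\det(\mathbf P^T\mathbf V\mathbf P)\mid\mathbf G_Z]=d!\,e_d,$$

where $e_d$ is the $d$-th elementary symmetric polynomial in the numbers $1/|\mathbf w(n)|$, $n\notin Z$.

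For $j\ge1$, rotate the rows of $\mathbf G_Z$ so that $\mathbf x_Z$ lies on the first axis. The rows become independent, and all but the first are standard Gaussian. The first has expected squared norm $m(1-u/s^2)+u\Xi/s^4$. Gram–Schmidt orthogonalization gives

$$\mathbb E\det(\mathbf G_Z\mathbf G_Z^T)=\frac{m!}{d!}\Big(1-\frac u{s^2}+\frac{u\,\Xi}{ms^4}\Big),$$

which also holds for $j=0$. Together with (17), this shows that the integrand in (15) is

$$m!\,\rho^{-1}(2\pi\rho^2)^{-N}e^{-\|\mathbf w\|^2/(2\rho^2)}\,e_d\,H_j(u).\tag{19}$$

*Integration.* Put $r_n=|\mathbf w(n)|/\rho$, so that $\ell=\sum_{n\notin Z}r_n$, and integrate out the phases. The total power of $\rho$ is $-1-2N+2(N-j)-d=-m-1$. The remaining measure in the radii is

$$(2\pi)^{-j}\,e_d\big((1/r_n)_{n\notin Z}\big)\prod_{n\notin Z}r_ne^{-r_n^2/2}\,dr_n .$$

Each of the $\binom{N-j}d$ monomials of $e_d$ turns $d$ of the $\chi_2$ densities into $\kappa$ times a $\chi_1$ density. The image of this measure under $\ell$ thus has density $(2\pi)^{-j}\binom{N-j}d\kappa^dp_{m,j}(\ell)$.

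Integrating $\mathbf x_Z$ over $j$ unit discs turns $H_j(u)$ into $\pi^j\,\mathbb EH_j(U_j)$. Finally, there are $\binom Nj$ choices of $Z$. Since $2^{-j}\kappa^d=\kappa^m\pi^{-j}$, the product of these factors is (9). $\square$

## APPENDIX C
## PROOF OF THE RATIO BOUND IN PROPOSITION 3

By (9),

$$\frac{(j+1)P_{j+1}}{P_j}=\lambda_{m,j}\cdot\frac{\mathbb EH_{j+1}(U_{j+1})}{\mathbb EH_j(U_j)}\cdot\frac{p_{m,j+1}(\ell)}{p_{m,j}(\ell)} .$$

We show that each of the last two ratios is $e^{O(\epsilon)}$, with absolute constants. We use $K/N\le\epsilon^2\le1.1\epsilon$ and $\epsilon\ge N^{-1/4}$.

*The ratio of the $H$ terms.* Couple $U_{j+1}$ to $U_j$ by adding one uniform variable. Then $u$ and $s^2$ each change by at most one. At both ends, $N/2\le s^2\le N$ and $u/s^2\le1/2$.

The Mills ratio bound $\Phi'(z)/\Phi(-z)\le1+z$ for $z\ge0$ implies $|z|\Phi'(z)/\Phi(-z)\le1+2(z^+)^2$ for all real $z$. Consider the product of all factors in (8) except the last. Its logarithmic derivative with respect to $s^2$ has modulus at most

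$$\frac K{2s^2}+\frac1{2s^4}\Big(\Xi+2\sum_{k\notin S}(b_k^+)^2\Big)\le C\epsilon,$$

by (10). The last factor is at least $1/2$. Since $u/s^2$ changes by $O(1/N)$ and $u/s^4$ by $O(1/N^2)$, that factor changes by $O(1/N+\Xi/N^2)=O(\epsilon)$. Thus $H_{j+1}(U_{j+1})/H_j(U_j)=e^{O(\epsilon)}$ pointwise, and the same bound holds for the ratio of expectations.

*The ratio of the densities.* Let $Y$ be a sum of independent variables, of which $m-2j-2$ are $\chi_1$ and $N-m+j$ are $\chi_2$. The number of summands is $n_Y=N-j-2\in[N/3,N]$, and $|\mathbb EY-\kappa N|\le CK\le C\epsilon N$. The density $g$ of $Y$ is log-concave and positive on $(0,\infty)$. Moreover,

$$p_{m,j}(\ell)=\mathbb E\,g(\ell-X),\qquad p_{m,j+1}(\ell)=\mathbb E\,g(\ell-X'),\tag{20}$$

where $X$ is a sum of two independent $\chi_1$ variables and $X'$ is a $\chi_2$ variable.

We claim that every supergradient $\theta$ of $\log g$ at a point

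$$y\in[\kappa N-1.1\epsilon N,\ \kappa N+\epsilon N]\subset[0.04N,\ 2.4N]$$

satisfies $|\theta|\le C\epsilon$.

The tilted density proportional to $g(t)e^{-\theta t}$ is log-concave with a mode at $y$. It is the density of a sum of $n_Y$ independent variables with densities proportional to $r^{i-1}e^{-r^2/2-\theta r}$ on $r>0$, where $i\in\{1,2\}$. We use two published facts. A density $e^{-V}$ on an interval with $V''\ge1$ has variance at most one [18]. The mean of a unimodal law lies within $\sqrt3$ standard deviations of a mode [19]. Together they show that the mean $\mu(\theta)$ of the tilted sum satisfies

$$|\mu(\theta)-y|\le\sqrt{3N}.\tag{21}$$

The means of the two types of tilted summand are smooth functions of $\theta$ with strictly negative derivatives. They tend to $0$ as $\theta\to\infty$ and to $\infty$ as $\theta\to-\infty$. For $N\ge N_0$, (21) gives $\mu(\theta)/n_Y\in[0.03,8]$, so $\theta$ lies in a fixed compact interval, which we take to contain $0$. On that interval both derivatives are at most $-c$. Hence

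$$c\,n_Y|\theta|\le|\mu(\theta)-\mathbb EY|\le\sqrt{3N}+|y-\mathbb EY|\le C\epsilon N,$$

which proves the claim.

By the claim, concavity and (10),

$$\frac{g(\ell-r)}{g(\ell)}\le e^{C\epsilon r}\quad(r\ge0),\qquad\frac{g(\ell-r)}{g(\ell)}\ge e^{-C\epsilon r}\quad(0\le r\le0.1\epsilon N).$$

The variables $X$ and $X'$ have fixed sub-Gaussian laws, and each exceeds $0.1\epsilon N$ with probability $O(1/(\epsilon N))=O(\epsilon)$. Taking expectations shows that both quantities in (20) equal $g(\ell)e^{O(\epsilon)}$. This proves (12). $\square$
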